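# Dimension-free Learning of Optimal Transport Maps: from Gaussian Width to Minibatch Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the optimal transport map from Gaussian noise to an unknown distribution, with no regularity assumptions and no bound on the ambient dimension. Suppose the target has variance at most one, and its $n$-sample empirical measure has root-mean-square Wasserstein error $\delta_n$. We show that the plug-in map has $L^1$ error $O(\sqrt{\delta_n}\log^{1/4}n)$ and the minibatch matching has error $O(\sqrt{\delta_n\log n})$, with universal constants. The square root is unavoidable, and its coefficient is governed by Gaussian width. For every compact convex set $K$, the minimax risk over targets lying in $K$ up to a small orthogonal residual of size $\delta$ is $\Theta(\sqrt{w(K)\delta})$ once $n$ is large. For ellipsoids with semi-axes $j^{-\alpha}$, the minimax rate is $(\log n)^{-\alpha/2}$ if $\alpha>1/2$ and $(\log n)^{-2\alpha^2/(2\alpha+1)}$ if $\alpha<1/2$.

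## 1 Introduction

Turning Gaussian noise into samples from a data distribution $\mu$ is a basic task in machine learning. Among the maps which do so, the *optimal transport map*, or *Brenier map*, is the one that moves points least in mean square. A learner observes $n$ samples from $\mu$ and must approximate this map on fresh noise.

The problem matters partly because two estimators for it are used to train flow models. One transports the Gaussian exactly onto the training set (Mousavi-Hosseini et al., 2025). The other optimally matches a batch of noise vectors to a batch of data (Pooladian et al., 2023a; Tong et al., 2024). Both are run in dimensions far larger than $\log n$. The hope is that only the complexity of the data matters.

For the transport *cost*, adaptation to the simpler of the two measures is a theorem (Hundrieser et al., 2024). For the *map*, there is an obstacle: its worst-case sensitivity to the target grows polynomially with the dimension, even for a Gaussian source (Wang and Wang, 2026). To our knowledge, the following question has remained open.

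> *If the samples approximate the data distribution well, do they determine its transport map, whatever the ambient dimension? If so, at what rate?*

We answer it with upper and lower bounds.

1. We bound the sensitivity of the map by the Gaussian width of the target's support. We also prove a version in which one target has few atoms and the other is arbitrary.
2. We deduce guarantees for both estimators above. They hold for every distribution with finite variance and contain no dimension.
3. We show that Gaussian width determines the minimax risk near every compact convex set, up to universal constants.
4. We find the minimax rate for Sobolev-type ellipsoids of unbounded dimension. It is strictly slower than the rate for learning the distribution, and it changes form where the width becomes infinite.

Our proofs bound the average curvature of a convex function by the expected supremum of a Gaussian process. This technique comes from the analysis of perturbed-leader algorithms: see Abernethy et al. (2014) for independent perturbations, and Terenin and Negrea (2025) for general covariances. In optimal transport, the closest device is the second-order bound on an averaged Fenchel gap used by Wang and Wang (2026).

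We also need stability of transport potentials. Sharp stability of potentials for log-concave sources is the subject of Ruan (2026), and we claim no novelty for Proposition 1. We prove it in full because our results depend on its constant. Log-concavity was used for related purposes by Delalande (2022) and Delalande and Mérigot (2023).

## 2 Learning Transport Maps in Arbitrary Dimension

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, let $X\sim\gamma$, and write $\|\cdot\|_p$ for the $L^p(\gamma)$ norm. For each $\mu$ with finite second moment, there is a unique convex $\phi_\mu$ with $\mathbb E\phi_\mu(X)=0$ whose gradient $T_\mu=\nabla\phi_\mu$ pushes $\gamma$ to $\mu$. The pair $(X,T_\mu(X))$ maximizes $\mathbb E\langle X,Y\rangle$ over couplings of $\gamma$ and $\mu$ (Brenier, 1991; McCann, 1995).

The learner knows $\gamma$ and observes IID samples $Y_1,\dots,Y_n\sim\mu$, with empirical measure $\mu_n$. We measure the complexity of the data by
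$$
\delta_n(\mu)=\big(\mathbb E\,W_2^2(\mu,\mu_n)\big)^{1/2}.
$$
For a family $\mathcal P$ of distributions, with $\mathcal P_d$ its members on $\mathbb R^d$, the *minimax risk* is
$$
\mathcal R_n(\mathcal P)=\sup_d\ \inf_{\widehat T}\ \sup_{\mu\in\mathcal P_d}\mathbb E\|\widehat T-T_\mu\|_1 .
$$

For a compact set $K$, the *Gaussian width* is $w(K)=\mathbb E\sup_{y\in K}\langle X,y\rangle$. We write $N(K,r)$ for the least size of an $r$-net in $K$, and $\mathbb B^m$ for the Euclidean unit ball. The letters $c,C$ denote positive universal constants, which may change between occurrences.

Suppose the support of $\mu$ lies within distance $r$ of a set of $N$ points with diameter at most $D$. After rounding to this set, the expected total variation distance between $\mu$ and $\mu_n$ is at most $\sqrt{N/n}$. Therefore
$$
\delta_n(\mu)\le 2r+D(N/n)^{1/4}.\tag{1}
$$

One approach to map estimation assumes structure. Minimax rates are known for smooth maps (Hütter and Rigollet, 2021; Manole et al., 2024), for smooth maps in infinite dimension (Ponnoprat and Imaizumi, 2025), and for finitely supported targets (Pooladian et al., 2023b). A general target has none of these properties.

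A second approach bounds the map error by a power of a Wasserstein distance (Delalande and Mérigot, 2023; Cazelles et al., 2026). For uniform sources on convex bodies, the sharp exponent from $W_2$ to $L^2$ is $1/3$ (OpenAI, 2026). Ruan (2026) and Wang and Wang (2026) treat broader classes of sources, including the Gaussian. The latter give polynomial upper and lower bounds on the dependence on dimension.

A third approach avoids the dimension by asking for less. Stromme (2023) obtains intrinsic-dimension bounds for entropic maps at fixed regularization. González-Sanz et al. (2023) prove qualitative stability in Hilbert spaces. We seek rates for the unregularized map.

## 3 Transport Maps and Gaussian Width

We first pass from targets to potentials, then from potentials to maps. The geometry of the data enters only in the second step. Proofs appear in the appendices.

### 3.1 From Potentials to Maps

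**Proposition 1.** *For all $\mu,\nu$ with finite second moments, $\|\phi_\mu-\phi_\nu\|_2\le W_2(\mu,\nu)$.*

To recover gradients from values, we take a finite difference along a random perturbation that preserves $\gamma$. Fix an orthogonal projection $P$ and $s\in(0,1]$, and put $\rho=\sqrt{1-s^2}$. With $Z\sim\gamma$ independent of $X$, define
$$
X'=X-(1-\rho)PX+sPZ.\tag{2}
$$
The pair $(X,X')$ is exchangeable, and $1-\rho\le s^2$.

**Lemma 2.** *The Bregman remainder $B=\phi_\mu(X')-\phi_\mu(X)-\langle T_\mu(X),X'-X\rangle$ satisfies*
$$
B\ge0,\qquad \mathbb EB=(1-\rho)\,\mathbb E\langle PT_\mu(X),X\rangle .
$$
*Suppose $(X,Y)$ is independent of $Z$, and a random variable $R\ge0$ satisfies*
$$
\phi_\mu(X')-\phi_\mu(X)\ge\langle Y,X'-X\rangle-R.\tag{3}
$$
*Let $\Delta=P(Y-T_\mu(X))$. Then, for every non-negative function $\omega$ of $(X,Y)$,*
$$
\frac{s}{\sqrt{2\pi}}\,\mathbb E\big[\omega|\Delta|\big]\le\mathbb E\Big[\omega\big(R+B+s^2|\langle\Delta,X\rangle|\big)\Big].\tag{4}
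$$

Thus an approximate subgradient is close to the true gradient, at a cost given by correlations with $X$. These correlations are bounded by the width.

**Theorem 3.** *Suppose the images of $\mu$ and $\nu$ under $P$ are supported on a compact set $K$ of diameter $D$. Then*
$$
\|P(T_\mu-T_\nu)\|_1\le C\sqrt{w(K)\,W_2(\mu,\nu)},\qquad
\|P(T_\mu-T_\nu)\|_2\le C\big(D\,w(K)\,W_2(\mu,\nu)\big)^{1/3}.
$$

### 3.2 Guarantees for Every Distribution

An $n$-point subset of the unit ball has width $O(\sqrt{\log n})$, but the support of the population may have arbitrarily large width. We therefore need a bound which constrains only one of the two measures.

**Theorem 4.** *Suppose $\mu$ has at most $N$ atoms, and both $\mu$ and $\nu$ have second moment at most $\sigma^2$. Then*
$$
\|T_\mu-T_\nu\|_1\le C(\log 2N)^{1/4}\sqrt{\sigma\,W_2(\mu,\nu)} .
$$

The proof replaces each tangent plane of $\phi_\nu$ with a nonlinear minorant: a plane whose slope is an atom of $\mu$, plus a function with small Lipschitz constant. Gaussian concentration controls the second part in any dimension. This gives our main upper bound.

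**Theorem 5.** *Let $\mu$ be any distribution on $\mathbb R^d$ with $\mathbb E|Y_1-\mathbb EY_1|^2\le1$. Then*
$$
\mathbb E\|T_{\mu_n}-T_\mu\|_1\le C(\log 2n)^{1/4}\sqrt{\delta_n(\mu)}.
$$
*Let $X_1,\dots,X_n\sim\gamma$ be independent of each other and of the data, and let the permutation $\kappa$ minimize $\sum_i|X_i-Y_{\kappa(i)}|^2$. Then*
$$
\mathbb E\,W_1(\mu,\mu_n)\ \le\ \mathbb E\,\frac1n\sum_{i=1}^n\big|Y_{\kappa(i)}-T_\mu(X_i)\big|\ \le\ C\sqrt{\delta_n(\mu)\log 2n}.
$$

The second statement does not require the noise batch to approximate the Gaussian. When $d\gg\log n$, their Wasserstein distance is of order $\sqrt d$, yet the matching can still be accurate.

### 3.3 A Matching Lower Bound in Every Geometry

Let $K\subset\mathbb R^k$ be compact and convex, with diameter $D>0$. Let $\mathcal P(K,\delta)$ consist of all distributions supported on $K\times\delta\mathbb B^m$ for some $m$. These describe data with a structured part in $K$ and a small unstructured residual. Let $N_K$ be the least size of a subset of $K$ with width at least $w(K)/2$, and put
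$$
\delta_K=\frac{w(K)^3}{128\,D^2\log^2N_K}.
$$

**Theorem 6.** *For $0<\delta\le\delta_K$ and $n\ge N(K,\delta)(D/\delta)^4$,*
$$
c\sqrt{w(K)\,\delta}\ \le\ \mathcal R_n(\mathcal P(K,\delta))\ \le\ C\sqrt{w(K)\,\delta}.
$$
*The plug-in map attains the upper bound. The lower bound holds for every $n$.*

For the lower bound, we construct two convex functions with gradients in $K$. With constant probability their values differ by at most $\delta$, while their gradients differ by order $\sqrt{w(K)\delta}$. The residual then selects between them, using a subspace that the samples cannot reveal. The construction also shows that the first inequality of Theorem 3 is sharp for every such $K$.

For $K=\mathbb B^k$, the vertices of an inscribed cube give $\delta_K\ge ck^{-1/2}$, and the risk is of order $k^{1/4}\sqrt\delta$. For the $\ell_1$ ball, $\delta_K\ge c(\log 2k)^{-1/2}$, and the risk is of order $(\log 2k)^{1/4}\sqrt\delta$. In both cases, the theorem applies until the risk reaches a constant.

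## 4 Examples

We apply these results first to data of low intrinsic dimension, then to function classes whose dimension is unbounded.

### 4.1 Data of Low Intrinsic Dimension

Let $\mu$ be supported on $K\subset\mathbb B^d$, where $N(K,r)\le(A/r)^k$ for all $r\le1$ and some $k>4$. The standard multiscale estimate (Boissard and Le Gouic, 2014; Weed and Bach, 2019) states that, for every $J$,
$$
\delta_n(\mu)^2\le C\Big(4^{-J}+\sum_{j=0}^J4^{-j}\sqrt{N(K,2^{-j})/n}\Big).
$$
Hence $\delta_n(\mu)=O(n^{-1/k})$. Dudley's entropy integral gives $w(K)=O(1)$. By Theorems 3 and 5, the plug-in error is $O(n^{-1/(2k)})$ and the minibatch error is $O(n^{-1/(2k)}\sqrt{\log n})$. The constants depend only on $A$ and $k$.

No estimator can avoid the square root using only a bound on $\delta_n$.

**Corollary 7.** *Let $\mathcal P_{n,\delta}$ contain all distributions with variance at most one and $\delta_n(\mu)\le\delta$. If $10n^{-1/10}\le\delta\le c/\sqrt{\log 2n}$, then*
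$$
c\sqrt\delta\,\Big(\frac{\log n}{\log(10/\delta)}\Big)^{1/4}\le\mathcal R_n(\mathcal P_{n,\delta})\le C\sqrt\delta\,(\log n)^{1/4}.
$$

In particular, neither exponent in the plug-in bound of Theorem 5 can be improved.

### 4.2 Ellipsoids of Unbounded Dimension

For $\alpha>0$, let $\mathcal P_\alpha$ contain all distributions supported on
$$
\mathcal E_\alpha^d=\Big\{y\in\mathbb R^d:\sum_jj^{2\alpha}y_j^2\le1\Big\}
$$
for some $d$. These sets describe the coefficients of functions in a Sobolev ball, at arbitrary resolution. Such distributions can be learned in $W_2$ at rate $(\log n)^{-\alpha}$.

The hidden subspace of Theorem 6 does not fit inside these ellipsoids. The next result hides information in only $O(\log n)$ dimensions.

**Proposition 8.** *Let $y_1,\dots,y_N\in\mathbb R^k$ have pairwise distances at least $\varepsilon$, with $N\le n$, and let $\mu_0$ be uniform on them. Suppose that, in (2) with $P$ the identity,*
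$$
\mathbb P\big(T_{\mu_0}(X)\ne T_{\mu_0}(X')\big)\ge1/2 .
$$
*If $q\ge C\log 2n$, the minimax risk over distributions on $\{y_1,\dots,y_N\}\times\delta\mathbb B^q$ is at least $c\min(\varepsilon,\delta/s)$.*

The learner cannot distinguish a sphere from a sufficiently large random subset of it. Similar indistinguishability arguments are used for distance estimation by Niles-Weed and Rigollet (2022). We show that this hidden difference in the residual changes the map in the first $k$ coordinates.

**Corollary 9.** *As $n\to\infty$, with constants depending only on $\alpha$,*
$$
\mathcal R_n(\mathcal P_\alpha)\asymp
\begin{cases}
(\log n)^{-\alpha/2}, & \alpha>1/2,\\[2pt]
(\log n)^{-2\alpha^2/(2\alpha+1)}, & \alpha<1/2.
\end{cases}
$$
*At $\alpha=1/2$, the rate is $(\log n)^{-1/4}$ up to a factor $(\log\log n)^{1/4}$. The plug-in map attains all the upper bounds.*

## 5 Discussion

The transport map from Gaussian noise can be learned without regularity assumptions, at a rate set by the data alone. In unbounded dimension, the price relative to learning the distribution is a square root, with a coefficient governed by Gaussian width. Minibatch matchings satisfy the same guarantee up to a logarithmic factor.

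Some gaps remain. Our source is Gaussian, and our lower bounds match only in $L^1$. Theorem 6 is restricted to $\delta\le\delta_K$, which need not cover the whole nontrivial range when many scales contribute to the width. We have also not determined the exact logarithmic factors in Corollary 7, in the minibatch bound, or at $\alpha=1/2$.

## Appendix A: Stability and Learning Guarantees

We use two standard Gaussian estimates. For standard normal variables $g_1,\dots,g_N$ with any joint law, Jensen's inequality and $\mathbb Ee^{g_i^2/4}=\sqrt2$ give
$$
\mathbb E\max_ig_i^2\le4\log 2N.\tag{5}
$$
For $P$ the identity, $f$ Lipschitz, $\Psi$ convex, and $\theta=\arcsin s\le2s$, the Maurey–Pisier inequality is
$$
\mathbb E\Psi\big(f(X')-f(X)\big)\le\mathbb E\Psi\big(\theta\langle\nabla f(X),Z\rangle\big).\tag{6}
$$
It follows by differentiating $f(X\cos t+Z\sin t)$ on $[0,\theta]$ and applying Jensen's inequality (Pisier, 1986).

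**Proof of Proposition 1.** First take $\mu,\nu$ finitely supported. Write an optimal coupling as pairs $(y_i,y_i+v_i)$ with masses $p_i>0$, so that $W_2^2(\mu,\nu)=\sum_ip_i|v_i|^2$.

*Smoothing.* For $\tau>0$, define
$$
f(x;t,\psi)=\tau\log\sum_i\exp\frac{\langle x,y_i+tv_i\rangle-\psi_i}{\tau},
$$
and let $q_i$ be the corresponding softmax weights. Minimize $\mathbb Ef(X;t,\psi)+\sum_ip_i\psi_i$ subject to $\sum_i\psi_i=0$. The objective is at least $\sum_ip_i(\psi_i-\min_j\psi_j)$, so it is coercive uniformly in $\tau$. Its Hessian is
$$
L=\tau^{-1}\mathbb E[\operatorname{diag}(q)-qq^\top],
$$
whose kernel consists of the constant vectors. By the implicit function theorem, the minimizer $\psi(t)$ is smooth. It satisfies $\mathbb Eq_i=p_i$. Set $f_t=f(\cdot\,;t,\psi(t))$.

Fix $t$, and let $\ell_i(x)=\langle x,v_i\rangle-\dot\psi_i$. Draw an index $I$ from $q(X)$, so that $\dot f_t(X)=\mathbb E[\ell_I(X)\mid X]$. Let $m_i$ and $\Sigma_i$ be the mean and covariance of $X$ given $I=i$. Put $u_i=\ell_i(m_i)-\mathbb E\ell_I(X)$ and $U=\sum_ip_iu_i^2$. Then
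$$
\operatorname{Var}\dot f_t(X)\le\operatorname{Var}\ell_I(X)=U+\sum_ip_iv_i^\top\Sigma_iv_i.\tag{7}
$$

*Bounding $U$.* Since $\sum_ip_iu_i=0$, there is a vector $b$ with $(Lb)_i=p_iu_i$. Let $q^a$ be the softmax weights with $\psi$ replaced by $\psi-ab$, and let $r_i=\partial_aq_i^a|_{a=0}$. Then $\mathbb Er_i=p_iu_i$ and $\sum_ir_i=0$. Symmetry of the softmax Jacobian gives
$$
\sum_i\mathbb E[r_i\ell_i]=\sum_ib_i\,\frac{d}{dt}\mathbb Eq_i=0.
$$
With $c_i=\mathbb E[r_i(X)(X-m_i)]/p_i$, this identity reads $U=-\sum_ip_i\langle v_i,c_i\rangle$.

The function $\log q_i^a(x)$ is jointly concave in $(a,x)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so
$$
\Lambda_i(a,\eta)=\log\int q_i^a(x)e^{-|x-\eta|^2/2}\,dx
$$
is concave. At the origin, direct differentiation gives
$$
\nabla_\eta^2\Lambda_i=\Sigma_i-\mathrm{Id},\qquad
\partial_a\nabla_\eta\Lambda_i=c_i,\qquad
\sum_ip_i\,\partial_a^2\Lambda_i=-U.
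$$
The last identity uses $\sum_iq_i^a=1$. Take the second derivative of $\Lambda_i$ in direction $(1,-v_i)$, and sum with weights $p_i$, to obtain
$$
-U+2U+\sum_ip_iv_i^\top(\Sigma_i-\mathrm{Id})v_i\le0.
$$
By (7), $\operatorname{Var}\dot f_t(X)\le W_2^2(\mu,\nu)$. Integrating in $t$ gives the same bound for $\operatorname{Var}(f_1(X)-f_0(X))$.

*Limits.* Let $\tau\to0$. By uniform coercivity, $\psi(0)$ and $\psi(1)$ converge along a subsequence. Thus $f_0$ and $f_1$ converge uniformly to maxima of affine functions. At almost every $x$, the softmax weights concentrate on indices whose slope equals the gradient of the limit. Since $\mathbb Eq_i=p_i$, these gradients have laws $\mu$ and $\nu$. The limits are therefore $\phi_\mu$ and $\phi_\nu$, up to constants.

For general measures, take finitely supported approximations in $W_2$. Their maps converge in probability (Villani, 2009, Corollary 5.23). Their $L^2$ norms also converge, so the maps converge in $L^2$. The Gaussian Poincaré inequality then gives $L^2$ convergence of the centered potentials. ∎

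**Proof of Lemma 2.** Convexity gives $B\ge0$. Since $X'\sim\gamma$, we have $\mathbb EB=-\mathbb E\langle T_\mu(X),X'-X\rangle$, which is the stated expression. Condition (3) is equivalent to
$$
s\langle\Delta,Z\rangle\le R+B+(1-\rho)\langle\Delta,X\rangle.
$$
Take positive parts, multiply by $\omega$, and use $\mathbb E[\langle\Delta,Z\rangle_+\mid X,Y]=|\Delta|/\sqrt{2\pi}$. ∎

**Proof of Theorem 3.** Write $\delta=W_2(\mu,\nu)$ and $w=w(K)$. Considering two points of $K$ shows that $D\le\sqrt{2\pi}\,w$. Both bounds are therefore immediate unless $0<\delta\le w$.

Let $h=\phi_\nu-\phi_\mu$. Convexity of $\phi_\nu$ gives (3) with $Y=T_\nu(X)$ and $R=|h(X')-h(X)|$. Proposition 1 gives $\mathbb ER^2\le4\delta^2$. Also $\mathbb EB\le s^2w$ and $\mathbb E|\langle\Delta,X\rangle|\le2w$.

With $\omega=1$, inequality (4) gives $\|\Delta\|_1\le C(\delta/s+sw)$. Take $s=\sqrt{\delta/w}$.

With $\omega=|\Delta|\le D$ and $e=\|\Delta\|_2$, it gives $e^2\le C(e\delta/s+sDw)$. If $e>0$, take $s=\sqrt{e\delta/(Dw)}\le1$ to obtain $e^3\le CDw\delta$. ∎

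**Proof of Theorem 4.** Put $\delta=W_2(\mu,\nu)$ and $\Lambda=\sqrt{\log 7N}$. The error is always at most $2\sigma$, so assume $0<\delta\Lambda\le\sigma$. Take $P$ to be the identity.

Let $y_1,\dots,y_N$ be the atoms of $\mu$. By gluing an optimal coupling, choose an index $I$, with $(X,I)$ independent of $Z$, such that $y_I\sim\mu$ and $\mathbb E|T_\nu(X)-y_I|^2=\delta^2$. Let $J\ge0$ be the least integer with $|T_\nu(X)-y_I|\le2^J\delta$. Then $\mathbb E4^J\le5$.

For each $i$ and $j\ge0$, define
$$
f_{ij}(x)=\inf_u\big\{\phi_\nu(u)-\langle y_i,u\rangle+2^j\delta|x-u|\big\}.
$$
This is either identically $-\infty$ or a $2^j\delta$-Lipschitz minorant of $\phi_\nu-\langle y_i,\cdot\rangle$. By convexity, it equals that function wherever $|T_\nu(x)-y_i|\le2^j\delta$. In particular, $f_{IJ}$ is finite and touches it at $X$. With $h=\phi_\nu-\phi_\mu$, condition (3) therefore holds for $Y=y_I$ and
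$$
R=|h(X')-h(X)|+|f_{IJ}(X')-f_{IJ}(X)|.
$$

For finite $f_{ij}$, let $G_{ij}=(f_{ij}(X')-f_{ij}(X))/(2^j\delta\theta)$. Inequality (6) gives $\mathbb Ee^{G_{ij}^2/4}\le\sqrt2$. Summing with weights $1/(N2^{j+1})$ yields
$$
\mathbb E\,\frac{e^{G_{IJ}^2/4}}{N2^{J+1}}\le\sqrt2.
$$
By Jensen's inequality, $\mathbb EG_{IJ}^2\le C\Lambda^2$. Cauchy–Schwarz and Proposition 1 now give $\mathbb ER\le2\delta+Cs\delta\Lambda$.

By (5) and Cauchy–Schwarz, every random vector $V\sim\mu$ satisfies $\mathbb E|\langle V,X\rangle|\le2\sigma\Lambda$. This applies to both $y_I$ and $T_\mu(X)$. Lemma 2 gives
$$
\|T_\mu-T_\nu\|_1\le\delta+C\big(\delta/s+\delta\Lambda+s\sigma\Lambda\big).
$$
Take $s=\sqrt{\delta/(\sigma\Lambda)}\le1$, and use $\delta\Lambda\le\sqrt{\sigma\delta\Lambda}$. ∎

**Proof of Theorem 5.** Translate so that $\mathbb EY_1=0$, and abbreviate $\delta_n=\delta_n(\mu)$. Apply Theorem 4 with $\sigma^2=1+n^{-1}\sum_j|Y_j|^2$. Taking expectations and using Cauchy–Schwarz proves the plug-in bound.

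The minibatch error is at least the $W_1$ distance between $\mu_n$ and the empirical measure of the points $T_\mu(X_i)$. The latter is independent of the data and has mean $\mu$. Convexity of $W_1$ gives the lower bound.

For the upper bound, assume $0<\delta_n\le1$, since the expected error is at most $2$. Write $\nu=\mu_n$ and $A_i=T_\nu(X_i)$. Given the data, the $A_i$ are IID with law $\nu$. Let $W$ be the $W_2$ distance between their empirical measure and $\nu$. Coupling each $A_i$ optimally to a sample from $\mu$ gives
$$
\mathbb E[W^2\mid Y_1,\dots,Y_n]^{1/2}\le2W_2(\mu,\nu)+\delta_n,
$$
so $\mathbb EW^2\le9\delta_n^2$.

Choose a permutation $\lambda$ with $n^{-1}\sum_j|Y_j-A_{\lambda(j)}|^2=W^2$, and set $\widetilde A_i=A_{\lambda(\kappa(i))}$. Define the Fenchel gaps
$$
R_i=\phi_\nu(X_i)+\phi_\nu^*(\widetilde A_i)-\langle X_i,\widetilde A_i\rangle\ge0.
$$
The corresponding gaps with $A_i$ in place of $\widetilde A_i$ vanish, and $\widetilde A$ is a permutation of $A$. Comparing the optimal matching $\kappa$ with $\lambda^{-1}$, we find
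$$
\sum_iR_i=\sum_i\langle X_i,A_i-\widetilde A_i\rangle
\le\sum_i\langle X_i,A_i-Y_{\lambda^{-1}(i)}\rangle+\sum_i\langle X_i,Y_{\kappa(i)}-\widetilde A_i\rangle .
$$

Let $M$ be the maximum of $|\langle X_i,v\rangle|/|v|$ over all $i$ and all nonzero $v$ of the form $Y_j$ or $Y_j-Y_l$. The noise is independent of the data, so (5) gives $\mathbb EM^2\le C\log2n$. Every $A_i$ is a data point. Hence
$$
\frac1n\sum_i\mathbb ER_i\le2\,\mathbb E[MW]\le C\delta_n\sqrt{\log2n},
$$
$$
\frac1n\sum_i\mathbb E\big[|\langle A_i,X_i\rangle|+|\langle\widetilde A_i,X_i\rangle|\big]\le C\sqrt{\log2n}.
$$

Conditionally on the data, Fenchel's inequality gives (3) for $\phi_\nu$ with $(X,Y,R)=(X_i,\widetilde A_i,R_i)$ and a fresh $Z$. Averaging (4), we obtain
$$
\frac1n\sum_i\mathbb E|\widetilde A_i-A_i|\le C\sqrt{\log2n}\,(\delta_n/s+s).
$$
Take $s=\sqrt{\delta_n}$. Replacing $\widetilde A_i$ by $Y_{\kappa(i)}$ costs at most $\mathbb EW\le3\delta_n$. Replacing $A_i$ by $T_\mu(X_i)$ costs at most the plug-in error. ∎

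## Appendix B: Minimax Risk Near a Convex Set

Both this appendix and the next use the following consequence of Hölder's inequality:
$$
\mathbb E|S|\ge\frac{(\mathbb E|S|^2)^{3/2}}{(\mathbb E|S|^4)^{1/2}}.\tag{8}
$$

The next construction combines Maurey's averaging method with the Gumbel-max trick.

**Lemma 10.** *If $0<\delta\le\delta_K$, there are convex piecewise affine functions $\phi_0,\phi_1$ with gradients in $K$ such that*
$$
\mathbb E\Big[|\nabla\phi_0(X)-\nabla\phi_1(X)|\,\mathbf 1\{|\phi_0(X)-\phi_1(X)|\le\delta\}\Big]\ge c\sqrt{w(K)\delta}.
$$

**Proof.** Choose $L\subset K$ with $N=N_K$ points and $w=w(L)\ge w(K)/2$. Then
$$
\delta\le\frac{w^3}{(4D\log N)^2},\qquad w\le D\sqrt{2\log N}.
$$
Put $\varepsilon=\sqrt{w\delta}$, $\ell=\lceil D/\varepsilon\rceil$, and $\tau=\ell\delta$. The displayed inequalities give $\varepsilon\le D$. Thus $\ell\le2D/\varepsilon$, and so $\tau\log N\le w/2$.

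Let $F(x)=\tau\log\sum_{a\in L}e^{\langle x,a\rangle/\tau}$. The distribution on $L$ with weights proportional to $e^{\langle x,a\rangle/\tau}$ has total variance $v(x)=\tau\operatorname{tr}\nabla^2F(x)$. For an independent standard Gaussian $\xi$, integration by parts gives, for every $x$,
$$
\mathbb Ev(x+\xi)=\tau\,\mathbb E\langle\xi,\nabla F(x+\xi)\rangle\le\tau w.\tag{9}
$$
For $U=X+\xi$, integration by parts and convexity give
$$
\mathbb Ev(U)=\frac\tau2\mathbb E\langle U,\nabla F(U)\rangle
\ge\frac\tau2\big(\mathbb EF(U)-F(0)\big)
\ge\frac\tau2(\sqrt2w-\tau\log N)\ge\frac{\tau w}4.\tag{10}
$$

Draw independent standard Gaussians $\xi_1,\dots,\xi_\ell$. Given these and $X$, draw $A_j,A_j'\in L$ independently, with weights proportional to $e^{\langle X+\xi_j,a\rangle/\tau}$. Let $Y,Y'\in K$ be their respective averages over $j$.

Conditionally on $X$ alone, the vectors $A_j-A_j'$ are independent, symmetric, and bounded in norm by $D$. By (9), their conditional second moments are at most $2\tau w$. Using (10) and expanding the fourth moment, we obtain
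$$
\mathbb E|Y-Y'|^2\ge\frac{\varepsilon^2}2,\qquad
\mathbb E|Y-Y'|^4\le\frac{3\ell^2(2\tau w)^2+2\ell D^2\tau w}{\ell^4}\le14\varepsilon^4.
$$
By (8), we can fix the $\xi_j$ so that $\mathbb E|Y-Y'|\ge\varepsilon/11$. Given $X=x$, the vectors $Y,Y'$ are now independent with law proportional to $m(y)e^{\langle x,y\rangle/\delta}$. Here $m$ is a finitely supported measure on $K$ which does not depend on $x$.

For independent standard Gumbel variables $g_{b,y}$, define
$$
\phi_b(x)=\max_y\big\{\langle x,y\rangle+\delta\log m(y)+\delta g_{b,y}\big\},\qquad b\in\{0,1\}.
$$
For fixed $x$, the two maximizers have the conditional law of $(Y,Y')$ and are independent of the two maxima. The quantity $(\phi_0(x)-\phi_1(x))/\delta$ is standard logistic. Averaged over the Gumbel variables, the expectation in the statement is therefore at least $\tanh(1/2)\,\varepsilon/11$. Fix a realization that achieves at least this value. ∎

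**Proof of Theorem 6.** By (1), every target in the class has $\delta_n\le5\delta$. Theorem 3 bounds the expected plug-in error in the first $k$ coordinates by $C\sqrt{w(K)\delta}$. The error in the remaining coordinates is at most $2\delta$. Since $w(K)^2\le8D^2\log N_K$, we have $\delta\le\delta_K\le w(K)$. This proves the upper bound.

For the lower bound, fix $n$ and take $n<q<m$. For a $q$-dimensional subspace $H\subset\mathbb R^m$, with orthogonal projection $P_H$, define
$$
t_H(z)=|P_Hz|-\sqrt q,\qquad
\Phi_H(x,z)=\max\{\phi_0(x),\ \phi_1(x)+\delta t_H(z)\}.
$$
This function is convex, and its gradient lies in $K\times\delta\mathbb B^m$. It is therefore a transport potential for a target in $\mathcal P(K,\delta)$.

For Gaussian $(x,z)$, the direction $P_Hz/|P_Hz|$ is uniform on the unit sphere of $H$. It is independent of $(x,|P_Hz|)$, whose law does not depend on $H$. The training data can thus be simulated from IID uniform unit vectors $U_1,\dots,U_n$ in $H$. We may give the learner these vectors.

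Draw $H$ uniformly, and let $\widetilde H$ be a conditionally independent copy given $U_1,\dots,U_n$. By the triangle inequality, every estimator has average risk at least $\frac12\mathbb E\|\nabla\Phi_H-\nabla\Phi_{\widetilde H}\|_1$. If $|\phi_0-\phi_1|\le\delta$, $t_H<-1$, and $t_{\widetilde H}>1$, the two potentials select different branches. By Lemma 10, the risk is at least
$$
c\sqrt{w(K)\delta}\;\mathbb P\big(t_H(z)<-1,\ t_{\widetilde H}(z)>1\big).\tag{11}
$$

Let $V=\operatorname{span}(U_1,\dots,U_n)$. By rotational invariance, $H$ and $\widetilde H$ are obtained by adding to $V$ independent uniform $(q-n)$-dimensional subspaces of $V^\perp$. As $m\to\infty$, it follows that
$$
\big(|P_Hz|^2,|P_{\widetilde H}z|^2\big)\ \Longrightarrow\ \big(\chi_n^2+\chi_{q-n}^2,\ \chi_n^2+\widetilde\chi_{q-n}^2\big),
$$
with three independent chi-squared variables. Letting $q\to\infty$ next, $(t_H,t_{\widetilde H})$ converges to a pair of independent $N(0,1/2)$ variables. For suitable finite $q$ and $m$, the probability in (11) therefore exceeds a universal constant. ∎

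The targets associated with $H$ and $\widetilde H$ have the same marginal on $K$, so their $W_2$ distance is at most $2\delta$. This proves the sharpness assertion for Theorem 3.

## Appendix C: Rates for the Examples

**Proof of Corollary 7.** The upper bound is Theorem 5. For the lower bound, take
$$
k=\Big\lfloor\frac{\log n}{\log(10/\delta)}\Big\rfloor-4\ \ge\ \frac{\log n}{2\log(10/\delta)},\qquad K=\tfrac12\mathbb B^k.
$$
Since $k\le\log n$, the assumption on $\delta$ ensures that $\delta/5\le\delta_K$. A volume bound gives $N(K,\delta/5)\le(10/\delta)^k$. Inequality (1) then shows that $\mathcal P(K,\delta/5)\subset\mathcal P_{n,\delta}$. Apply Theorem 6. ∎

**Proof of Proposition 8.** *Two targets.* Assign a sign to each $y_i$, and let $u(x)$ be the sign of $T_{\mu_0}(x)$. Define
$$
g(x)=u(x)-\mathbb E[u(X')\mid X=x].
$$
Then $|g|\le2$ and $\mathbb Eg=0$. For independent uniform signs, the average of $\mathbb E[gu]$ is $\mathbb P(T_{\mu_0}(X)\ne T_{\mu_0}(X'))$. We can therefore fix signs such that
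$$
\mathbb E[g\,\mathbf 1\{u=1\}]=\tfrac12\mathbb E[gu]\ge\tfrac14.\tag{12}
$$

The target $\mu_A$ is the law of $(y_I,\delta V)$, where $I$ is uniform on $\{1,\dots,N\}$ and $V$ is independently uniform on the unit sphere in $\mathbb R^q$. Let $M=4n^2$. Given unit vectors $v_1,\dots,v_M$, define $\mu_B$ in the same way, except that $V$ is drawn uniformly from this list when $y_I$ has negative sign.

Suppose the $v_j$ are themselves independent and uniform. Samples from the two targets can then be coupled to agree unless a list index repeats. Their $n$-sample laws are at total variation distance at most $n^2/(2M)=1/8$.

Fix any list. Let $\Phi$ be the potential of $\mu_B$, and write $\nabla\Phi(x,z)=(S,\delta V)$. All expectations below are over standard Gaussian $(x,z)$. Since $\mu_A$ is a product measure, the first block of its map is $T_{\mu_0}(x)$. We will show that
$$
e:=\mathbb E|S-T_{\mu_0}(x)|\ge c\min(\varepsilon,\delta/s).\tag{13}
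$$
We may assume $e\le\varepsilon/32$.

*The radial derivative detects the sign.* Let $G$ be the event that $S$ has positive sign, and put $Q=\langle V,z\rangle/\sqrt q$. By (5),
$$
\mathbb E[|Q|\mathbf 1_{G^c}]\le2\sqrt{\log(2M)/q}.
$$

Next, condition on $S=y_i$ for an atom of positive sign. This event has probability $1/N$, so the conditional law of $z$ has relative entropy at most $\log N$ with respect to $\gamma$. Talagrand's (1996) inequality, $W_2^2(\eta,\gamma)\le2\,\mathrm{KL}(\eta\|\gamma)$, couples it to a standard Gaussian $z'$ with $\mathbb E|z-z'|\le\sqrt{2\log N}$.

The conditional coupling of $z$ and $V$ is optimal, since otherwise the full coupling could be improved. Compare it with $V'=z'/|z'|$, which has the same conditional law as $V$ and satisfies $|z|-\langle V',z\rangle\le2|z-z'|$. Averaging over the positive atoms gives
$$
\mathbb E\big[(|z|-\langle V,z\rangle)\mathbf 1_G\big]\le2\sqrt{2\log N}.
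$$
The integrand is non-negative, and $\mathbb E\big||z|-\sqrt q\big|\le\sqrt2$. Thus $q\ge C\log2n$ ensures that $\mathbb E|Q-\mathbf 1_G|\le1/32$.

By separation of the atoms, the events $G$ and $\{u=1\}$ differ with probability at most $e/\varepsilon\le1/32$. Together with (12), this gives $\mathbb E[gQ]\ge1/8$.

*The first coordinates must change.* Define
$$
h(z)=\mathbb E_x\big[g(x)\big(\Phi(x,z)-\phi_{\mu_0}(x)\big)\big],\qquad \bar h=h-\mathbb Eh.
$$
The function $h$ is $2\delta$-Lipschitz, so Gaussian concentration gives $\|\bar h\|_4\le C\delta$. Integration by parts gives
$$
\frac{\delta\sqrt q}{8}\le\mathbb E\langle\nabla h(z),z\rangle
=\mathbb E\big[\bar h(z)(|z|^2-q)\big]\le\sqrt{2q}\,\|\bar h\|_2.
$$
By (8), $\|\bar h\|_1\ge c\delta$.

For any Lipschitz $f$, exchangeability and (6) give
$$
|\mathbb E[gf]|=\big|\mathbb E[u(X)(f(X)-f(X'))]\big|\le2s\,\mathbb E|\nabla f|.
$$
Apply this to $f=\Phi(\cdot,z)-\phi_{\mu_0}$ and average over $z$. We obtain $\|\bar h\|_1\le2\|h\|_1\le4se$, which proves (13).

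*Testing.* Let $e_0$ be the right-hand side of (13), and suppose an estimator has worst-case risk $r$. Decide in favor of $\mu_A$ when the first block of its output is within $e_0/2$ of $T_{\mu_0}$ in $L^1$. By Markov's inequality, each error probability is at most $2r/e_0$. The total variation bound forces $4r/e_0\ge7/8$. ∎

**Proof of Corollary 9.** Constants in this proof may depend on $\alpha$, and $n$ is sufficiently large.

*Upper bounds.* Uniformly in $d$, we have $\log N(\mathcal E_\alpha^d,r)\le Cr^{-1/\alpha}$ (Kolmogorov and Tikhomirov, 1959). By (1), $\delta_n\le C(\log n)^{-\alpha}$.

Let $P$ project onto the first $k$ coordinates. The projected ellipsoid has width at most $(\sum_{j\le k}j^{-2\alpha})^{1/2}$. The remaining coordinates have norm at most $k^{-\alpha}$. Theorem 3 gives
$$
\mathbb E\|T_{\mu_n}-T_\mu\|_1\le2k^{-\alpha}+C\Big(\sum_{j\le k}j^{-2\alpha}\Big)^{1/4}(\log n)^{-\alpha/2}.
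$$
Take $k=\lceil\log n\rceil$ if $\alpha\ge1/2$, and $k=\lceil(\log n)^{2\alpha/(2\alpha+1)}\rceil$ otherwise.

*Lower bounds.* Take $q=\lceil C\log2n\rceil$ as in Proposition 8, and $\delta=(2q)^{-\alpha}/2$. For every $k\le q$,
$$
\tfrac12k^{-\alpha}\mathbb B^k\times\delta\mathbb B^q\subset\mathcal E_\alpha^{k+q}.
$$

For $\alpha\ge1/2$, take $k=1$, $N=\lceil\delta^{-1/2}\rceil$, and $y_i=i/(2N)$. The map $T_{\mu_0}$ is constant on intervals of Gaussian mass $1/N$. Those which meet $[-2,2]$ have length at most $C/N$. The conditional density of $X'$ given $X$ is at most $1/s$, so
$$
\mathbb P\big(T_{\mu_0}(X)=T_{\mu_0}(X')\big)\le0.05+\frac{C}{Ns}.
$$
Proposition 8 applies with $s\asymp\varepsilon\asymp1/N$. The risk is at least $c\sqrt\delta\asymp(\log n)^{-\alpha/2}$.

For $\alpha<1/2$, take $k=\lceil q^{2\alpha/(2\alpha+1)}\rceil$. By a volume argument, $\frac12k^{-\alpha}\mathbb B^k$ contains $N=2^k\le n$ points separated by $\varepsilon=k^{-\alpha}/4$. Gaussian hypercontractivity (Nelson, 1973) gives $\mathbb P(X\in A,X'\in A)\le\gamma(A)^{2/(1+\rho)}$ for every measurable $A$. Summing over the $N$ cells of $T_{\mu_0}$,
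$$
\mathbb P\big(T_{\mu_0}(X)=T_{\mu_0}(X')\big)\le N^{-(1-\rho)/(1+\rho)}\le2^{-ks^2/4}.
$$
Proposition 8 applies with $s=2/\sqrt k$. The risk is at least
$$
c\min\big(k^{-\alpha},\,q^{-\alpha}\sqrt k\big)\asymp(\log n)^{-2\alpha^2/(2\alpha+1)}.\qquad∎
$$
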